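\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\cA{\mathcal A}
\def\cS{\mathcal S}
\def\PP{\mathcal P}
\def\XX{\mathcal X}
\def\YY{\mathcal Y}
\def\dd{{\rm d}}
\def\e{\varepsilon}
\def\Var{\mathsf{Var}}
\def\TA{T_{\mathsf{Area}}}
\def\TI{T_{\mathsf I}}
\def\tc{\tau_{\mathsf c}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Force-biased sphere packings and their tessellations]{Force-biased sphere packing with slow contraction: a termination dichotomy, and asymptotic normality in the terminating phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tessellation models for foams are commonly built on sphere packings produced by the force-biased algorithm, which pushes overlapping spheres apart while contracting them. The limit theorems behind topological goodness-of-fit tests do not cover these packings. In this work, we develop a limit theory for them in every dimension $p\ge2$. We assume that the radii are bounded away from zero and infinity, that the step size is capped in crowded regions, and that the contraction follows a prescribed, slowly decaying schedule. At every intensity we prove a dichotomy: with high probability, a large periodic sample either comes to rest in polylogarithmic time, or is still active after a number of steps that is a power of its size. The first case is characterized by a finite-size criterion, and it holds on an open set of intensities containing all sufficiently small ones. Throughout this terminating phase, we construct the infinite-volume packing and establish a functional central limit theorem for face areas, face inradii and localized persistence diagrams of the Laguerre tessellation, with a fixed number of cells. The main tool is a Nash-type inequality for networks of repulsive forces that holds at all densities.
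\end{abstract}

\maketitle

\section{Introduction}
\label{intr_sec}

The cells of a real foam are far more regular than those of a Poisson-Voronoi tessellation. A standard way to reproduce this regularity is to generate a dense random packing of spheres and to form its Laguerre tessellation \cite{red}. The packing is typically obtained from the \emph{force-biased algorithm} \cite{bbs,mbrj}, a descendant of the method of Jodrey and Tory \cite{jt}. One scatters the spheres at random and enlarges them by a common factor. Overlapping spheres then repel each other, while the factor is gradually reduced, until no overlap is left.

To decide whether such a model fits a dataset, one needs the distribution of suitable test statistics. Hirsch, Krebs and Redenbach \cite{hkr} introduced statistics based on face inradii and on a persistence diagram adapted to tessellations. They proved asymptotic normality when the generators form a Gibbs process of small intensity. However, of the four models that they compare with an aluminium foam, the only one that passes the inradius and persistence tests at the $5\%$ level is the Laguerre tessellation of a force-biased packing. For this model, their evidence for normality is numerical. Recent limit theorems for Laguerre tessellations, persistent Betti numbers and related functionals \cite{bgh,hos,tada} also concern Poisson or Gibbs input.

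The obstacle is that the algorithm itself is poorly understood; see \cite{picka} for a survey of the resulting statistical difficulties. Convergence of related schemes has been analyzed for a fixed finite system \cite{dfm,liji}. In large domains, there is a limit theory for sequential packing \cite{py} and for particle systems run for a bounded time \cite{pen08}. Moreover, finitely many local rearrangement steps are known to preserve the asymptotic number variance \cite{klly}. The force-biased algorithm, in contrast, is run until it stops. We are not aware of an earlier proof that it comes to rest in infinite volume at any positive density.

Indeed, the dynamics is deterministic and is not monotone in the initial configuration. A large sample contains very crowded clumps, and these expand into their surroundings and create new overlaps. Even low density does not guarantee room to move, since there are locally jammed packings of arbitrarily small density \cite{kahle}. Hence, it is conceivable that a rare defect keeps an ever larger region in motion. The key contribution of our work is to show that a slow contraction rules this out at every density, however small the total amount of contraction. We work with bounded radii, a capped step size and a prescribed schedule, as specified in Section \ref{alg_sec}, and proceed in three steps.

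First, we prove that a finite configuration in $\R^p$ with $m$ overlapping pairs comes to rest after a number of steps that is polynomial in $m$. The bound depends neither on the number of spheres nor on their density. The reason is that a repulsive force either moves nearby spheres or is transmitted through many contacts. In the first case the motion dissipates energy, and in the second case the contraction does. We quantify this alternative by an inequality of the same form as that of Nash \cite{nash}. Its proof uses a radial test field, as in the monotonicity formula for varifolds \cite{allard}.

Second, we deduce a dichotomy for random input. If the probability of an overlap at a given place is polynomially small at a single large time, then it decays at stretched exponential speed. Consequently, the running time on a large torus is either polylogarithmic or at least a power of the side length. The first alternative holds at low intensity, and whenever it holds, the packing has an infinite-volume limit. This step is a multiscale argument of the kind used for sparse errors in cellular automata \cite{gacs}.

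Third, we show that polylogarithmic termination alone implies a functional central limit theorem for the face statistics and the localized persistence statistics of \cite{hkr}. As in the simulations of that paper, the boundary conditions are periodic and the number of cells is fixed. No noise needs to be added to the tessellation.

We stress that we prove termination of random samples unconditionally only at small intensities. At volume fractions such as the $60\%$ used in \cite{hkr}, our results reduce asymptotic normality to the hypothesis that the algorithm stops in subpolynomial time with probability bounded away from zero.

\section{Model and main results}
\label{mod_sec}

Fix $p\ge2$. We write $B_\rho(x)$ for the closed ball of radius $\rho$ around $x$, and put $W_n:=[0,n)^p$ and $Q_z:=z+[0,1)^p$. All radii lie in $[r,1/4]$ for some $r>0$, where the value $1/4$ only fixes the unit of length. A \emph{packing} is a collection of such spheres with disjoint interiors.

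\subsection{Definition of the generating point process}
\label{alg_sec}

The algorithm has three ingredients. The first is a Lipschitz \emph{force law} $\psi\colon[0,\infty)\to[0,1]$, with Lipschitz constant $L_\psi$. We assume that $\psi$ vanishes on $[1,\infty)$ and that $\psi(u)\ge c_\psi(1-u)$ for some $c_\psi>0$. Examples are $(1-u)_+$ and $(1-u^2)_+$. The second is a \emph{step size} $\gamma>0$. The third is a non-increasing \emph{contraction schedule} $(s_t)_{t\ge0}$ with values in $[1,2]$. We assume that there are $\kappa>0$, an integer $t_1\ge1$ and an exponent $0<a<1/(2p+2)$ such that
\begin{align}
\label{sched_eq}
s_t-s_{t+1}\ge\kappa t^{-1-a}\qquad\text{for all }t\ge t_1.
\end{align}
For instance, one may take $s_t=1+\e(1+t)^{-a}$ with any $\e\in(0,1]$.

Consider a locally finite configuration of spheres with radii $R_i$ and distinct initial centers $x_i(0)$. At time $t$, the spheres $i\ne j$ have \emph{contact distance} $\sigma_{ij}:=s_t(R_i+R_j)\in[2r,1]$. They \emph{overlap} if $|x_i-x_j|<\sigma_{ij}$, and a sphere that overlaps another one is called \emph{active}. We put
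$$f_{ij}:=\psi\big(|x_i-x_j|/\sigma_{ij}\big),\qquad e_{ij}:=\frac{x_i-x_j}{|x_i-x_j|},\qquad F_i:=\sum_{j\ne i}f_{ij}e_{ij}.$$
If $x_i=x_j$, then $e_{ij}$ is the direction of $x_i(0)-x_j(0)$. For this purpose, each sphere carries its initial center as a label. All centers are updated simultaneously by
\begin{align}
\label{step_eq}
x_i(t+1):=x_i(t)+\gamma_iF_i,\qquad\gamma_i:=\min\{\gamma,h/N_i\}.
\end{align}
Here, $h:=\min\{1/2,r/L_\psi\}$, and $N_i\ge1$ is the number of centers in $B_2(x_i(t))$. The cap $h/N_i$ prevents overshooting in crowded regions. Since $|F_i|\le N_i$, no sphere moves by more than $1/2$ in one step. Once no sphere is active, the configuration is a packing and never changes again.

We consider two initial configurations of intensity $\tau>0$, both with iid radii of an arbitrary law $\Q$ on $[r,1/4]$. The first is a stationary Poisson process $\PP$. We write $\PP(t)$ for its state at time $t$ and put
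$$q(t):=\P\big(\text{some active sphere of $\PP(t)$ has its center in $Q_0$}\big).$$
The second, $\XX_n$, consists of $\lfloor\tau n^p\rfloor$ independent uniform centers in $W_n$, continued periodically. Its \emph{running time} $T_n\le\infty$ is the first time at which no sphere is active. If $T_n<\infty$, then $\YY_n$ denotes the resulting periodic packing.

\subsection{Termination}
\label{term_sec}

Our results involve the positive exponents
$$\theta:=\frac1{p+1}-2a,\qquad\alpha:=\Big\lceil\frac{3p+4}\theta\Big\rceil,\qquad\lambda:=p\alpha^2+1,\qquad\zeta:=\frac1{p+\lambda}.$$
The first result is deterministic.

\begin{theorem}[Removal of finitely many overlaps]
\label{fin_thm}
There is $C_0=C_0(p,r,\psi,\gamma,a,\kappa)$ with the following property. Start the algorithm at a time $t\ge0$ from a finite configuration in $\R^p$ with at most $m$ overlapping pairs. Then, no sphere is active from time $C_0(t+t_1+m^{1/\theta})$ onwards.
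\end{theorem}

Next, we turn to random input. Below, $t_0$ is a constant depending only on $p,r,\psi,\gamma,a,\kappa$ and on an upper bound for $\tau$.

\begin{theorem}[Termination dichotomy]
\label{dich_thm}
For every $\tau>0$, exactly one of the following holds.
\begin{enumerate}
\item We have $q(t)\le\exp(-t^\zeta)$ for all large $t$, and $\P\big(T_n>(\log n)^{2/\zeta}\big)$ decays faster than any power of $n$.
\item We have $q(t)\ge t^{-\lambda}$ for all $t\ge t_0\vee t_1$, and $\P(T_n\le n^\zeta)\le\exp(-\sqrt n)$ for all large $n$.
\end{enumerate}
\end{theorem}

In case (1), we call the intensity $\tau$ \emph{terminating}. Hence, $\tau$ is terminating if and only if $q(t)<t^{-\lambda}$ for a single $t\ge t_0\vee t_1$. This is a finite-size criterion, since $q(t)$ depends only on a bounded region. Another equivalent condition is $\limsup_n\P(T_n\le n^\zeta)>0$. We let $\tc$ be the infimum of the intensities that are not terminating.

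\begin{theorem}[The terminating phase]
\label{phase_thm}
\phantom{}
\begin{enumerate}
\item The set of terminating intensities is open, and $0<\tc<\infty$.
\item Let $\tau$ be terminating. Then, almost surely, every sphere of $\PP$ moves only finitely often. The final positions form a stationary packing $\YY$ of intensity $\tau$, and the number $\YY(W_n)$ of its centers in $W_n$ satisfies $n^{-p}\Var(\YY(W_n))\to\tau$.
\end{enumerate}
\end{theorem}

In particular, $\YY$ is not hyperuniform. For a bounded number of local rearrangement steps, the preservation of the number variance is due to \cite[Section 7]{klly}.

\subsection{Test statistics}
\label{stat_sec}

The Laguerre cell of a sphere $(x,R)$ in a packing $Y$ is the set of all $y\in\R^p$ at which this sphere minimizes the power $|y-x|^2-R^2$. We identify the spheres of a packing with their centers. For an integer $k\ge1$, we say that $Y$ is \emph{$k$-dense at $x$} if every point of $B_{10k}(x)$ is within distance $k$ of a center.

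A \emph{local descriptor} is a measurable, translation-invariant rule that assigns to each $x\in Y$ a finite counting measure $\xi(x,Y)$ on $\R^2$, and that has the following property for some $k_0$. If $k\ge k_0$ and $Y$ is $k$-dense at $x$, then $\xi(x,Y)$ has mass at most $k^{k_0}$, and $\xi(x,Y')=\xi(x,Y)$ for every packing $Y'$ that agrees with $Y$ in $B_{12k}(x)$.

To obtain examples, suppose that $Y$ is $k$-dense at $x\in Y$. A point of $B_{10k}(x)$ can belong only to cells whose centers are within distance $(k^2+1/16)^{1/2}\le2k$ of it. Hence, the tessellation inside $B_{10k}(x)$ is determined by the $O(k^p)$ spheres centered in $B_{12k}(x)$. By convexity, every cell that meets $B_{5k}(x)$ is contained in $B_{9k}(x)$. Similarly, the cell of $x$ contains $x$ and lies in $B_{2k}(x)$. Now, we assign each face to the lexicographically smallest center of an incident cell, and we set $\xi(x,Y):=0$ if $Y$ is not $k$-dense at $x$ for any $k\ge k_0$. Then, the following are local descriptors.
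\begin{enumerate}
\item {\bf Face areas and inradii.} For $p=3$, each 2-face $f$ contributes the pair consisting of its area $|f|$ and its inradius $r_{\mathsf I}(f)$. The eccentricity bound of \cite[Section 2.1]{hkr} may be imposed or omitted.
\item {\bf $M$-localized persistence.} Faces enter a filtration at their circumradii, with ties broken by dimension and then lexicographically. For each face $f$, persistence is computed from the cells contained in the cube of side $2M$ around the centroid of $f$. If $f$ kills a feature of the chosen degree, then it contributes the birth and death times $(b(f),d(f))$. This is the construction of \cite[Section 2.2]{hkr}, and the restrictions on the shape of $f$ made there are again optional.
\end{enumerate}
Given a local descriptor, we put
$$\mu_n:=\sum_{x\in\YY_n\cap W_n}\xi(x,\YY_n),\qquad\nu:=\E\Big[\sum_{x\in\YY\cap Q_0}\xi(x,\YY)\Big],$$
with $\mu_n:=0$ if $T_n=\infty$. Let $\cA$ be the family of all intersections of two open or closed half-planes. The values $\mu_n(A)$, $A\in\cA$, include the numbers $\TA$ and $\TI$ of all faces whose area, respectively inradius, exceeds a threshold. They also include the $M$-localized persistent Betti numbers and the number of $M$-localized features whose lifetime exceeds a threshold.

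\subsection{Asymptotic normality}
\label{res_sec}

We write $\ell^\infty(\cA)$ for the space of bounded functions on $\cA$ with the supremum norm $\|\cdot\|_\cA$. Weak convergence in this space is understood as in \cite{vw}.

\begin{theorem}[Functional asymptotic normality]
\label{clt_thm}
\phantom{}
\begin{enumerate}
\item Let $\tau$ be terminating and let $\xi$ be a local descriptor. Then, $\nu$ is finite, and
$$Z_n:=\big(n^{-p/2}(\mu_n(A)-n^p\nu(A))\big)_{A\in\cA}$$
converges weakly in $\ell^\infty(\cA)$ to a tight centered Gaussian process. Means and covariances converge as well.
\item Let $p=3$ and $\tau<\tc$. Then, the limiting variances of $\TA$ and $\TI$ are positive for every positive threshold.
\end{enumerate}
\end{theorem}

Thus, in the setting of part (2), the tests that compare the standardized values of $\TA$ or $\TI$ with normal quantiles are asymptotically exact. The same holds at every terminating intensity for each statistic $\mu_n(A)$ with positive limiting variance. Part (1) also yields the limit law of Kolmogorov-Smirnov statistics.

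\section{Concluding remarks}
\label{conc_sec}

We have shown that, for a slowly contracting force-biased algorithm, fast termination by itself guarantees an infinite-volume limit and Gaussian fluctuations of local tessellation statistics. The schedule is unrestricted before time $t_1$, and the constant $t_0$ does not depend on this initial part. Hence, any finite schedule that ends above $1$ can be continued to one that satisfies \eqref{sched_eq} for some $\kappa$.

Our constants are far too large to certify termination at a volume fraction of $60\%$ by simulation. We also do not know whether the terminating intensities form an interval. Common implementations adjust the contraction rate to the smallest distance in the whole sample, and the simulations in \cite{hkr} use lognormal radii in the polydisperse case. Neither feature is covered here. Finally, the contraction is essential for our proof, so that pure gradient descent with $s_t\equiv1$ is not covered either.

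\newpage
\section*{Supplementary material}

\section{Proof of Theorem \ref{fin_thm}}
\label{fin_sec}

In this section, all configurations are finite. The letters $c,C$ denote positive constants that depend only on $p,r,\psi,\gamma,a,\kappa$ and may change from line to line. Put $V(d,\sigma):=\int_d^\infty\psi(y/\sigma)\,\dd y$. We introduce the \emph{energy}, the \emph{total force} and the \emph{dissipation}
$$E:=\sum_{i<j}V(|x_i-x_j|,\sigma_{ij}),\qquad S:=\sum_{i<j}f_{ij},\qquad D:=\sum_i\gamma_i|F_i|^2,$$
and write $E_t,S_t,D_t$ for their values at time $t$. In terms of the overlap $\delta_{ij}:=(\sigma_{ij}-|x_i-x_j|)_+$, the assumptions on $\psi$ give
\begin{align}
\label{comp_eq}
c\delta_{ij}\le f_{ij}\le C\delta_{ij},\qquad c\delta_{ij}^2\le V(|x_i-x_j|,\sigma_{ij})\le\min\{1,C\delta_{ij}^2\}.
\end{align}
The proof has two ingredients, which we state now and establish in Sections \ref{bal_sec} and \ref{nash_sec}. The first one shows that both the motion and the contraction lower the energy.

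\begin{proposition}[Energy balance]
\label{bal_prop}
For every $t$,
$$E_t-E_{t+1}\ge\tfrac12D_t+c(s_t-s_{t+1})S_{t+1}.$$
Moreover, if $E_{t+1}>0$, then $E_t\ge c(s_t-s_{t+1})^2$.
\end{proposition}

The second one shows that $D$ and $S$ cannot both be small.

\begin{proposition}[Nash inequality for repulsive forces]
\label{nash_prop}
Every finite configuration, with any enlargement factor in $[1,2]$, satisfies
$$E^{p+2}\le CS^{2p+2}D.$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{fin_thm}]
We claim that there is a constant $C'$ such that, for every time $u\ge\max\{t,t_1,C'\}$,
\begin{align}
\label{gap_eq}
E_{2u}>0\quad\text{implies}\quad E_u\ge cu^\theta.
\end{align}
Since the energy is non-increasing and $E_t\le m$, the theorem then follows by taking the smallest such $u$ with $cu^\theta>m$.

To prove \eqref{gap_eq}, suppose that $E_{2u}>0$. We may also assume that $E_u\le u^\theta$. By \eqref{sched_eq}, the schedule decreases by at least $\Delta:=\kappa(2u)^{-1-a}$ in each step between the times $u$ and $2u$. In particular, $E_{2u-1}\ge c\Delta^2$ by Proposition \ref{bal_prop}.

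Consider the $\lfloor(u-1)/2\rfloor$ times $v\in\{u+1,u+3,\dots\}$ with $v+1\le2u-1$, and put $\Gamma_v:=E_{v-1}-E_{v+1}$. Proposition \ref{bal_prop} gives $D_v\le2\Gamma_v$ and $S_v\le C\Gamma_v/\Delta$. Hence, Proposition \ref{nash_prop} yields $E_v^{p+2}\le C\Gamma_v^{2p+3}\Delta^{-2p-2}$. With $\omega:=(p+1)/(2p+3)$, this reads
$$\Gamma_v\ge c\Delta^{2\omega}E_v^{1-\omega}.$$
Between the times $u$ and $2u-1$, the energy stays in $[c\Delta^2,u^\theta]$. Therefore, only $O(\log u)$ of the times $v$ satisfy $E_{v+1}<E_{v-1}/2$, and at least $u/3$ other times remain if $C'$ is large. For each of these, $E_v\ge E_{v-1}/2$, so that by concavity,
$$E_{v-1}^\omega-E_{v+1}^\omega\ge\omega E_{v-1}^{\omega-1}\Gamma_v\ge c\Delta^{2\omega}.$$
Summing over $v$ gives $E_u^\omega\ge cu\Delta^{2\omega}$. Since $1/\omega=2+1/(p+1)$, we arrive at $E_u\ge cu^{1/\omega}\Delta^2\ge cu^\theta$, as claimed.
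\end{proof}

\subsection{Proof of Proposition \ref{bal_prop}}
\label{bal_sec}

Let $E'$ be the energy of the positions at time $t+1$, computed with the old factor $s_t$. We treat the motion and the contraction separately.

\begin{proof}
{\bf Motion.} Put $w_i:=\gamma_iF_i$. Since $|w_i|\le1/2$, a pair at distance larger than $2$ contributes neither to $E_t$ nor to $E'$. For any other pair, including one with coinciding centers,
$$|x_i+w_i-x_j-w_j|\ge|x_i-x_j|+e_{ij}\cdot(w_i-w_j).$$
We extend $V(\cdot,\sigma_{ij})$ to negative arguments with constant slope $-\psi(0)$. This function is non-increasing, and its derivative is Lipschitz with constant $L_\psi/(2r)$. Hence, the energy of the pair increases by at most
$$-f_{ij}e_{ij}\cdot(w_i-w_j)+\frac{L_\psi}{2r}\big(|w_i|^2+|w_j|^2\big).$$
Summing over the pairs at distance at most $2$ and using $N_i\gamma_i\le r/L_\psi$, we obtain
$$E'-E_t\le-\sum_iF_i\cdot w_i+\frac{L_\psi}{2r}\sum_iN_i\gamma_i^2|F_i|^2\le-\tfrac12D_t.$$

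\noindent{\bf Contraction.} For $y:=d/\sigma\le1$ we have $V(d,\sigma)=\sigma\int_y^1\psi$. Thus, for $\sigma\le1$,
$$\partial_\sigma V(d,\sigma)=\int_y^1\psi+y\psi(y)\ge\frac{c_\psi}2(1-y^2)\ge\frac{c_\psi}2(\sigma-d).$$
Each contact distance decreases by at least $2r(s_t-s_{t+1})$, and during this decrease the overlap of a pair is at least its overlap at time $t+1$. By \eqref{comp_eq}, it follows that $E'-E_{t+1}\ge c(s_t-s_{t+1})S_{t+1}$. This proves the first assertion.

Finally, a pair that still overlaps at time $t+1$ had an overlap of at least $2r(s_t-s_{t+1})$ before the contraction. Hence, $E_t\ge E'\ge c(s_t-s_{t+1})^2$.
\end{proof}

\subsection{Proof of Proposition \ref{nash_prop}}
\label{nash_sec}

The idea is to test the forces against a radial vector field centered at the strongest contact. Since all forces are repulsive, the other contacts contribute with a favorable sign, up to an error caused by a cutoff.

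\begin{proof}
We may assume that $f_*:=\max_{i<j}f_{ij}$ is positive, that $f_*=f_{12}$, and that $x_1+x_2=0$. For $\rho\ge1$, put $\chi_i:=(1-|x_i|/\rho)_+$. We first show that
\begin{align}
\label{vir_eq}
f_{12}\le\sum_i\chi_i|F_i|+S/\rho.
\end{align}
It suffices to consider distinct centers. Indeed, replacing $x_i$ by $x_i+\e x_i(0)$ separates coinciding centers in the directions $e_{ij}$, and after recentering, both sides of \eqref{vir_eq} converge as $\e\downarrow0$.

Let $g_i:=x_i/|x_i|$, with $g_i:=0$ if $x_i=0$. Since $e_{ji}=-e_{ij}$, and since $|\chi_i-\chi_j|\le1/\rho$ whenever $f_{ij}>0$,
$$\sum_i\chi_ig_i\cdot F_i=\sum_{i<j}f_{ij}e_{ij}\cdot(\chi_ig_i-\chi_jg_j)\ge\sum_{i<j}f_{ij}\chi_i\,e_{ij}\cdot(g_i-g_j)-S/\rho.$$
The vector $g_i$ is a subgradient of the convex function $|\cdot|$ at $x_i$. Therefore, $e_{ij}\cdot(g_i-g_j)\ge0$ for all pairs. Moreover, $e_{12}\cdot(g_1-g_2)=2$, and $\chi_1\ge1/2$ because $|x_1|\le1/2$. This gives \eqref{vir_eq}.

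Next, we bound the crowding in terms of the energy. Partition $\R^p$ into cubes of diameter $r$, and let $m_K$ be the number of centers in the cube $K$. Two spheres centered in the same cube have an overlap of at least $r$, so that $\sum_Km_K(m_K-1)\le CE$. Each cube is within distance $2$ of boundedly many others, and $m_K^2\le1+2m_K(m_K-1)$. Hence,
$$\sum_{i\colon|x_i|\le\rho}\gamma_i^{-1}\le C\sum_{i\colon|x_i|\le\rho}N_i\le C\sum_{K\colon K\cap B_{\rho+2}(0)\ne\varnothing}m_K^2\le C(\rho^p+E).$$

Now, we choose $\rho:=2S/f_*\ge2$. By \eqref{comp_eq} and $f_*\le1$, we have $E\le Cf_*S\le C\rho$. Thus, \eqref{vir_eq} and the Cauchy-Schwarz inequality yield $f_*^2\le C\rho^pD$, that is, $f_*^{p+2}\le CS^pD$. We conclude that $E^{p+2}\le Cf_*^{p+2}S^{p+2}\le CS^{2p+2}D$.
\end{proof}

\section{Proofs of Theorems \ref{dich_thm} and \ref{phase_thm}}
\label{dich_sec}

We begin with two elementary observations. First, a sphere moves by at most $1/2$ per step, and its move depends only on the spheres within distance $2$. By induction, this gives the following \emph{locality property}. If two configurations agree at time $t$ within distance $3k$ of a set $W$, then they agree in $W$ at time $t+k$. We call a unit cube \emph{active} if it contains the center of an active sphere. For $t\ge3$, its activity at time $t$ is determined by the initial configuration in the concentric cube of side $6t+3\le7t$.

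Second, we compare $\XX_n$ with the periodic continuation $\PP_n$ of $\PP\cap W_n$. Note that $\PP_n$ has the same law as $\PP$ on every cube of side at most $n$.

\begin{lemma}[Comparison with the Poisson process]
\label{bin_lem}
There is an absolute constant $C$ with the following property. If $\tau n^p\ge1$ and $W\subseteq W_n$ has volume at most $n^p/2$, then the law of $\XX_n\cap W$ has a density bounded by $C$ with respect to the law of $\PP_n\cap W$.
\end{lemma}

\begin{proof}
Put $N:=\lfloor\tau n^p\rfloor$. At a configuration of $j$ spheres, the density equals
$$\P\big(\PP(W_n\setminus W)=N-j\big)\big/\P\big(\PP(W_n)=N\big).$$
By Stirling's formula, the numerator is at most $C(\tau n^p)^{-1/2}$, and the denominator is at least $c(\tau n^p)^{-1/2}$.
\end{proof}

The main step is the following criterion, whose proof we defer to Section \ref{crit_sec}. With a view to Section \ref{pos_sec}, we allow an inhomogeneous intensity. In that case, $q(t)$ denotes the supremum over $z\in\Z^p$ of the probability that $Q_z$ is active at time $t$.

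\begin{proposition}[Finite-size criterion]
\label{crit_prop}
For every $\bar\tau>0$, there is $t_0=t_0(p,r,\psi,\gamma,a,\kappa,\bar\tau)$ such that the following holds for every independently marked Poisson process with intensity function bounded by $\bar\tau$. If $q(t)<t^{-\lambda}$ for some $t\ge t_0\vee t_1$, then $q(T)\le\exp(-T^\zeta)$ for all $T\ge t^\alpha$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{dich_thm}]
The two cases clearly exclude each other. Suppose first that $q(t)<t^{-\lambda}$ for some $t\ge t_0\vee t_1$. Then, Proposition \ref{crit_prop} gives the decay of $q$. Moreover, by locality and Lemma \ref{bin_lem}, we have $\P(T_n>T)\le Cn^pq(T)$ for $3\le T\le n/14$. Choosing $T:=\lfloor(\log n)^{2/\zeta}\rfloor$ shows that we are in case (1).

Otherwise, $q(t)\ge t^{-\lambda}$ for all $t\ge t_0\vee t_1$. Let $n$ be large and put $t:=\lfloor n^\zeta\rfloor$. The cube $[0,n/2)^p$ contains $m\ge(n/(28t))^p$ disjoint cubes of side $7t$. If $T_n\le t$, then none of their central unit cubes is active at time $t$. For Poisson input, these $m$ events are independent. Hence, by Lemma \ref{bin_lem},
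$$\P(T_n\le t)\le C(1-t^{-\lambda})^m\le C\exp\big(-28^{-p}n^pt^{-p-\lambda}\big)\le C\exp\big(-28^{-p}n^{p-1}\big).$$
Since $p\ge2$, we are in case (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase_thm}]
{\bf Part (1).} We indicate the intensity by a subscript. Coupling the Poisson processes in a cube of side $7t$ gives
\begin{align}
\label{lip_eq}
|q_\tau(t)-q_{\tau'}(t)|\le(7t)^p|\tau-\tau'|.
\end{align}
Hence, the criterion $q_\tau(t)<t^{-\lambda}$ is an open condition on $\tau$. Since $q_0(t)=0$, it holds for all small $\tau$. On the other hand, if $\tau|B_r(0)|>1$, then $T_n=\infty$ for large $n$ for reasons of volume.

\medskip\noindent{\bf Part (2).} By the Borel-Cantelli lemma, almost surely $B_t(0)$ contains no active center at time $t$, for all large $t$. Each given sphere is centered in $B_t(0)$ at all large times $t$. Hence, it is eventually inactive, and the final positions form a stationary packing $\YY$.

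The configuration in a cube $W$ of side $\ell\ge1$ can change only when there is an active center within distance $1/2$ of $W$. Therefore,
\begin{align}
\label{frozen_eq}
\P\big(\PP(k)\cap W\ne\YY\cap W\big)\le C\ell^p\sum_{t\ge k}q(t).
\end{align}
We take $W=W_n$ and $k:=\lfloor n^{1/(2p+2)}\rfloor$, so that the right-hand side decays faster than any power of $n$. The counts $\YY(W_n)$ and $\PP(k)(W_n)$ have polynomially bounded fourth moments. Thus, their difference tends to $0$ in $L^2$.

Next, write $\PP(k)(W_n)-\PP(W_n)=\sum_{z\in\Z^p}J_z$, where $J_z$ is the net contribution of the spheres that start in $Q_z$. Then, $|J_z|\le\PP(Q_z)$, and $J_z$ is determined by the initial configuration within distance $4k$ of $Q_z$. Moreover, $J_z$ vanishes except for $O(n^{p-1}k)$ sites near the boundary of $W_n$. Hence, $\sum_zJ_z$ has mean $o(n^p)$ and variance $O(n^{p-1}k^{p+1})=o(n^p)$. Since $\PP(W_n)$ has mean and variance $\tau n^p$, both remaining assertions follow.
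\end{proof}

\subsection{Proof of Proposition \ref{crit_prop}}
\label{crit_sec}

If activity is rare at time $t$, then even a much larger region is likely to contain only few overlapping pairs. Theorem \ref{fin_thm} removes these before any influence from outside the region can reach its center.

\begin{proof}
We choose $t_0$ so large that all estimates below are valid, and show that for $t\ge t_0\vee t_1$,
\begin{align}
\label{ren_eq}
q(t)<t^{-\lambda}\quad\text{implies}\quad q(T)\le e^{-t}\ \text{ for all }t^\alpha\le T\le t^{\alpha^2}.
\end{align}
Fix such a $T$ and $z\in\Z^p$. Let $W$ be the cube of side $6T+3$ that is concentric with $Q_z$. It consists of at most $(7T)^p$ lattice unit cubes. We exclude two events.
\begin{enumerate}
\item[a)] \emph{More than $t(14t)^p$ of these cubes are active at time $t$.} In this case, a greedy selection gives $t$ active cubes whose corners have mutual $\ell^\infty$-distances at least $7t$. The activities of such cubes are independent. Hence, the probability of this event is at most
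$$\big((7T)^pq(t)\big)^t\le\big(7^pt^{p\alpha^2-\lambda}\big)^t=(7^p/t)^t\le e^{-t}/2.$$
\item[b)] \emph{One of these cubes contains more than $t^{p+1}$ centers at time $t$.} The spheres in a given cube started within distance $t/2$ of it, so that their number is bounded by a Poisson variable of mean at most $\bar\tau(t+1)^p$. By the Chernoff bound, the probability of this event is at most $(7T)^p\exp(-t^{p+1})\le e^{-t}/2$.
\end{enumerate}
Suppose that neither event occurs, and delete at time $t$ all spheres centered outside $W$. The remaining finite configuration has at most $14^pt^{2p+2}$ active spheres, and each of them overlaps at most $3^pt^{p+1}$ others. Thus, Theorem \ref{fin_thm} applies with $m=42^pt^{3p+3}$. Since $\alpha\theta\ge3p+4$ and $t_1\le t$,
$$C_0(t+t_1+m^{1/\theta})\le t^\alpha\le T.$$
Hence, the finite system has no active sphere at time $T$. By locality, it agrees at time $T$ with the full system within distance $1$ of $Q_z$. Therefore, $Q_z$ is not active at time $T$, which proves \eqref{ren_eq}.

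Finally, put $u_k:=t^{\alpha^k}$ for $k\ge0$. Since $e^{-u_k}<u_{k+1}^{-\lambda}$, induction on \eqref{ren_eq} shows that $q(u_k)<u_k^{-\lambda}$ for all $k$. Every $T\ge t^\alpha$ lies in some interval $[u_{k+1},u_{k+2}]$, and then $q(T)\le e^{-u_k}\le\exp(-T^{1/\alpha^2})\le\exp(-T^\zeta)$.
\end{proof}

\section{Proof of Theorem \ref{clt_thm}}
\label{clt_sec}

From now on, $\tau$ is terminating, and constants may also depend on $\tau$, $\Q$, $\xi$ and the schedule. We say that a sequence decays \emph{rapidly} if it decays faster than any power. We write $\|m\|$ for the total variation norm of a signed measure $m$.

\subsection{Proof of part (1)}
\label{fclt_sec}

We proceed in four steps: i) approximation by statistics of finite range, ii) a uniform bound on the approximation error, iii) the limit theorem at a fixed range, and iv) removal of the approximation.

We rely on two facts from empirical process theory. Let $m_1,m_2,\dots$ be iid finite signed measures on $\R^2$ with $\E[\|m_1\|^4]<\infty$. First, $\ell^{-1/2}\sum_{i\le\ell}(m_i-\E[m_i])$ converges weakly in $\ell^\infty(\cA)$ to a tight limit as $\ell\to\infty$. Second, for an absolute constant $C$,
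\begin{align}
\label{max_eq}
\E\Big[\Big\|\sum_{i\le\ell}(m_i-\E[m_i])\Big\|_\cA^4\Big]\le C\ell^2\,\E[\|m_1\|^4].
\end{align}
These are \cite[Theorems 2.5.2 and 2.14.1]{vw}, applied to the functions $m\mapsto m(A)$, $A\in\cA$, with envelope $\|m\|$. This class is pointwise measurable, since half-planes can be approximated by rational ones. To verify the uniform entropy condition, let $\Pi$ be a finitely supported law on signed measures. Then,
$$\int\big(m(A)-m(A')\big)^2\,\Pi(\dd m)\le\pi(A\triangle A')\int\|m\|^2\,\Pi(\dd m),$$
where $\pi$ is the probability measure proportional to $\int\|m\|\,|m|(\cdot)\,\Pi(\dd m)$. Since $\cA$ is a Vapnik-Chervonenkis class, its covering numbers are polynomially bounded, uniformly in $\pi$ \cite[Theorem 2.6.4]{vw}.

\begin{proof}[Proof of Theorem \ref{clt_thm}(1)]
{\bf Finite-range approximation.} Let $k\ge k_0\vee p$ and $z\in\Z^p$. Let $G_{z,k}$ be the event that, at time $k$, there is no active center in $B_{14k}(z)$ and every point of $B_{11k}(z)$ is within distance $k$ of a center. On this event, the spheres centered in $B_{13k}(z)$ at time $k$ form a packing $Y$ that is $k$-dense at every point of $Q_z$. We then put
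$$U_{z,k}:=\sum_{x\in Y\cap Q_z}\xi(x,Y),$$
and otherwise $U_{z,k}:=0$. Thus, $\|U_{z,k}\|\le Ck^{k_0}$, and $U_{z,k}$ is determined by the initial configuration in $B_{18k}(z)$.

Consider first the input $\PP$. The density condition in $G_{z,k}$ holds if initially every point of $B_{11k}(z)$ is within distance $k/2$ of a center. This fails with probability at most $C\exp(-ck^p)$. Together with the decay of $q$ and \eqref{frozen_eq}, this shows that
$$\P\Big(U_{0,k}\ne\sum_{x\in\YY\cap Q_0}\xi(x,\YY)\Big)$$
decays rapidly in $k$. Hence, so does $\eta_k:=\E[\|U_{0,k+1}-U_{0,k}\|^4]^{1/4}$. Writing $\nu_k:=\E[U_{0,k}]$, we conclude that $\nu$ is finite and that $\|\nu_k-\nu\|$ decays rapidly.

For the input $\XX_n$, we define
$$Z_{n,k}:=n^{-p/2}\sum_{z\in\Z^p\cap W_n}\big(U_{z,k}(\XX_n)-\nu_k\big)$$
and put $K:=\lfloor\sqrt n\rfloor$. By Theorem \ref{dich_thm} and Lemma \ref{bin_lem}, outside an event of rapidly decaying probability, $T_n\le K$ and all events $G_{z,K}$ occur. In that case, $\mu_n=\sum_zU_{z,K}(\XX_n)$. Moreover, $\|\mu_n\|$ is always polynomially bounded, because a nonempty periodic packing is $pn$-dense everywhere. Therefore,
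\begin{align}
\label{top_eq}
\E\big[\|Z_n-Z_{n,K}\|_\cA^4\big]\to0.
\end{align}

\medskip\noindent{\bf Approximation error.} Let $k\le j<K$. We split $\Z^p\cap W_n$ into four slabs of width at most $n/4+1$. By a greedy coloring, we split each slab further into at most $Cj^p$ classes, such that the sites of a class have mutual distances larger than $36(j+1)$ on the torus. For the input $\PP_n$, the differences $U_{z,j+1}-U_{z,j}$ within one class are iid with mean $\nu_{j+1}-\nu_j$, so that \eqref{max_eq} applies. For large $n$, they depend on at most half of the torus. By Lemma \ref{bin_lem}, the same bound therefore holds for $\XX_n$, up to a constant factor and with the same centering. Summing over the classes and over $j$ gives
\begin{align}
\label{tail_eq}
\E\big[\|Z_{n,K}-Z_{n,k}\|_\cA^4\big]^{1/4}\le C\sum_{j\ge k}j^p\eta_j,
\end{align}
which tends to $0$ as $k\to\infty$.

\medskip\noindent{\bf Fixed range.} Fix $k$. The same decomposition writes $Z_{n,k}$ as a sum over boundedly many classes. For the input $\PP_n$, each class contributes a centered sum of at most $n^p$ iid measures, divided by $n^{p/2}$. This is bounded in $L^4$ and asymptotically tight. By Lemma \ref{bin_lem}, both properties carry over to $\XX_n$, and hence to $Z_{n,k}$.

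For the marginals, we use the de-Poissonization method of \cite[Section 2.5]{pen03}. Let $u_z$ be a fixed finite linear combination of the values $U_{z,k}(A)$, $A\in\cA$. Take an iid sequence of spheres with uniform centers on the torus, and let $H(m)$ be the value of $\sum_zu_z$ for the first $m$ of them. The increment $\Delta_m:=H(m+1)-H(m)$ is a bounded function of a local picture. This picture consists of the radius of the new sphere, its center modulo $\Z^p$, and the radii and relative positions of the earlier spheres within distance $36k$.

Put $N:=\lfloor\tau n^p\rfloor$. Uniformly over $m<m'$ within distance $n^{2p/3}$ of $N$, the pictures for $m$ and $m'$ converge jointly in total variation to two independent copies of the corresponding Poisson picture. Indeed, the two new centers are far apart with probability tending to $1$, and the binomial process on a set of bounded volume converges to the Poisson process. Hence, there is $b\in\R$ such that $\E[\Delta_m]\to b$ and $\E[\Delta_m\Delta_{m'}]\to b^2$ uniformly. For $m$ in this range, it follows that
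$$\E\big[(H(m)-H(N)-b(m-N))^2\big]\le C|m-N|+o(1)(m-N)^2.$$
We now take $m$ to be an independent Poisson variable of mean $\tau n^p$. This gives a coupling under which
$$H(N)-n^p\E[u_0(\PP)]=\sum_{z\in\Z^p\cap W_n}\Big(u_z(\PP_n)-\E[u_0(\PP)]-b\big(\PP_n(Q_z)-\tau\big)\Big)+o_\P(n^{p/2}).$$
The summands form a centered stationary field on the discrete torus, with finite range of dependence and finite fourth moments. For large $n$, the variance of their sum is a fixed multiple of $n^p$. The normal approximation for dependency graphs \cite[Theorem 2.4]{pen03} therefore gives a centered, possibly degenerate, normal limit. By the Cram\'er-Wold device, the marginals of $Z_{n,k}$ have centered Gaussian limits.

\medskip\noindent{\bf Removal of the approximation.} By \eqref{top_eq} and \eqref{tail_eq},
$$\lim_{k\to\infty}\limsup_{n\to\infty}\E\big[\|Z_n-Z_{n,k}\|_\cA^4\big]=0.$$
Hence, the Gaussian limits of the marginals of $Z_{n,k}$ form a Cauchy sequence in the Prokhorov metric, and the marginals of $Z_n$ converge to its limit, which is again centered Gaussian. The finite-partition criterion for asymptotic tightness \cite[Theorem 1.5.6]{vw} passes from the $Z_{n,k}$ to $Z_n$ by the same estimate. This proves the weak convergence. Since $\|Z_n\|_\cA$ is bounded in $L^4$, means and covariances converge as well.
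\end{proof}

\subsection{Proof of part (2)}
\label{pos_sec}

A local change of the input may affect the dynamics in an uncontrolled way. To avoid this, we make the change inside a pattern of spheres that is never touched. Throughout, $p=3$, $\tau<\tc$, and $H_n$ denotes either $\TA$ or $\TI$ with a fixed threshold.

\begin{lemma}[A switch for the face count]
\label{switch_lem}
There are $\ell>0$ and balls $O_0,O_1,\dots,O_m\subseteq B_\ell(0)$ of equal size, at mutual distances larger than $2$, with the following property. Suppose that the centers of a packing in $B_\ell(0)$ consist of one point in each of $O_2,\dots,O_m$ and one point in $O_0\cup O_1$. Then, moving the last point from anywhere in $O_0$ to anywhere in $O_1$ increases the number of faces above the threshold by exactly one.
\end{lemma}

\begin{proof}
On the unit sphere, take the two poles and an equilateral triangle on the equator. Add finitely many generic points of $B_{40}(0)\setminus B_2(0)$, such that every point of $B_{31}(0)$ is within distance $2$ of the resulting set. Then, the origin is the only vertex of the Voronoi tessellation at which more than four cells meet.

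Move the north pole slightly outwards or slightly inwards. The two resulting Delaunay triangulations differ by a flip inside the bipyramid: the poles are adjacent in the second case but not in the first, and all other adjacencies are the same. Only the cell of the north pole and its neighbors change. By the argument in Section \ref{stat_sec} with $k=3$, these cells are bounded and are not affected by centers outside $B_{40}(0)$.

In both positions, all vertices are simple. Hence, under sufficiently small perturbations of the centers and sufficiently small Laguerre weights, these cells keep their adjacencies, and their faces have inradii bounded from below. We let $O_0,O_1$ be small balls around the outer and inner position of the north pole, and $O_2,\dots,O_m$ small balls around the other points. Finally, we dilate the picture by a large factor $\Lambda$ and put $\ell:=41\Lambda$. Then, radii in $[r,1/4]$ correspond to arbitrarily small weights, all the faces in question exceed the threshold, and the balls are at distances larger than $2$.
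\end{proof}

We call a configuration in $B_\ell(0)$ as in Lemma \ref{switch_lem} a \emph{switch}, and its point in $O_0\cup O_1$ the \emph{pole}.

\begin{lemma}[Protected switches]
\label{prot_lem}
There is $L>\ell+3$ such that the following event has positive probability: $\PP\cap B_L(0)$ is a switch, and no other center ever enters $B_{\ell+3}(0)$.
\end{lemma}

\begin{proof}
Every intensity in $[0,\tau]$ satisfies the finite-size criterion at some time. By \eqref{lip_eq}, compactness and Proposition \ref{crit_prop}, there is a single $t\ge t_0\vee t_1$ such that $q_{\tau'}(t)\le t^{-\lambda}/2$ for all $\tau'\le\tau$.

Let $\PP'$ be a marked Poisson process with intensity function $\tau\min\{1,(|x|/L-1)_+\}$. On any cube of side $7t$, it can be coupled to agree with a homogeneous process except with probability $Ct^4/L$. Hence, for all large $L$, Proposition \ref{crit_prop} applies to $\PP'$ with this $t$.

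The process $\PP'$ has no centers in $B_L(0)$. Thus, for large $L$, a sphere that enters $B_{\ell+3}(0)$ must be active in $B_{\ell+4}(0)$ at some time $T\ge L$. The probability of this is at most $C\ell^3\sum_{T\ge L}\exp(-T^\zeta)$, which is smaller than $1$ for large $L$. The law of $\PP'$ is absolutely continuous with respect to that of $\PP\setminus B_L(0)$. Therefore, with positive probability, no center ever enters $B_{\ell+3}(0)$ when the input is $\PP\setminus B_L(0)$.

Independently, $\PP\cap B_L(0)$ is a switch with positive probability. As long as no other center is in $B_{\ell+3}(0)$, the spheres of a switch do not move, and they affect neither the forces nor the step sizes of the others. This proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt_thm}(2)]
Choose at least $cn^3$ disjoint balls of radius $L$ on the torus. Let $\cS$ be the set of those balls for which the translate of the event in Lemma \ref{prot_lem} holds for $\XX_n$ up to time $K=\lfloor\sqrt n\rfloor$. For a given ball, this is determined by the input in a region of volume $o(n^3)$. On such a region, the total variation distance between $\XX_n$ and $\PP$ tends to $0$. Hence, $\E[\#\cS]\ge cn^3$. Since $\#\cS\le Cn^3$ and $\P(T_n\le K)\to1$, there is $c'>0$ such that the event
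$$G:=\{\#\cS\ge c'n^3,\ T_n\le K\}$$
has probability at least $c'$ for all large $n$.

Now, condition on $\cS$ and on all initial data except the positions of the poles in the balls of $\cS$. Moving such a pole within its copy of $O_0\cup O_1$ changes no other trajectory and no overlap up to time $K$. In particular, it changes neither $\cS$ nor $G$. Thus, the poles are conditionally independent and uniform on their copies of $O_0\cup O_1$. By Lemma \ref{switch_lem}, on $G$ the statistic $H_n$ is conditionally a constant plus a binomial variable with parameters $\#\cS$ and $1/2$. Consequently, for every $\e>0$,
$$\limsup_{n\to\infty}\,\sup_{y\in\R}\,\P\big(|H_n-y|\le\e n^{3/2}\big)\le1-c'+C\e.$$
For small $\e$, the right-hand side is smaller than $1$. Hence, the normal limit in part (1) is not degenerate.
\end{proof}

\end{document}
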